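# When Reservation Prices Remain Optimal: Divisible Search with Learning Across Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher with recall divides effort continuously among alternatives that yield offers from a finite set of wages. For each wage, the arrival rates at the different alternatives have an arbitrary joint prior, subject to a moment condition. Rates for different wages are independent. I show that searching wherever the current reservation price is highest is optimal among all adaptive strategies if and only if this rule never abandons an alternative it has begun to search. The value of search is then given by a family of static concave problems. The condition holds under negative dependence, under sufficiently weak positive dependence and, without discounting, for hierarchical gamma priors of any depth. The sufficiency half extends to alternatives that also contain independent stocks of boxes with falling reservation prices, as in Adam (2001). By contrast, for two indivisible boxes with the same finite set of possible outcomes, the rule is optimal for all costs and valuations only if the boxes are independent or identically distributed.

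**JEL-Class. No.:** D81, D83

**Keywords:** Optimal Search, Learning, Dependent Alternatives, Reservation Prices

## 1 Introduction

Search theory owes much of its usefulness to the simplicity of its answers. Weitzman [19] showed that a searcher facing independent alternatives needs only one number for each, its reservation price. Adam [1] showed that this remains true when the searcher learns about each alternative, provided that reservation prices fall and that no alternative reveals anything about another. He closed by asking for conditions under which the result extends to dependent alternatives. This paper gives such a condition, and shows that it is necessary and sufficient in a large class of Bayesian search problems.

Consider a worker who divides her time among several sectors. She does not know how often jobs at each wage turn up in each of them. A month without a good offer from one sector is bad news about that sector. It is also bad news about a second sector if the two share a business cycle, and good news if the vacancies she is looking for must be in one sector or the other. Each hour of search thus changes the attractiveness of all alternatives. One would expect her to have to plan for this.

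Often she does not. Suppose that effort is divisible, and that learning is local in the wage: evidence about one wage bears on that wage in every sector, but not on other wages. Let the worker compute reservation prices from her current beliefs, search where they are highest, and stop when her best offer is at least as high as all of them. Theorem 1 shows that this rule is optimal exactly when every sector she has started to search remains tied for the highest reservation price until she stops.

Three further results make the condition usable.

- Theorem 2 verifies it for three classes of dependent priors.
- Theorem 3 characterizes the nondegenerate priors for which it can be met at all costs when there is no discounting. A certain mean-variance portfolio of the alternatives must involve no short sales.
- Theorem 4 gives the value of search in terms of static concave problems. Its formula remains an upper bound when the condition fails.

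The model also lets each alternative contain boxes of Adam's kind. His theorem, for finitely many rewards and with reservation prices falling at every search cost, is then a special case of the sufficiency result. Divisibility matters: Proposition 1 shows that for two indivisible boxes with different distributions on the same outcomes, any dependence at all makes the rule fail for some searcher.

Earlier work on learning during search mostly concerns one unknown distribution (Rosenfield and Shapiro [18], Bikhchandani and Sharma [5], Lehrer and Li [15]). For generally correlated boxes the known guarantees are approximations, either to the best fixed search order (Gergatsouli and Tzamos [11], Bansal, Huang and Zhu [4]) or to the adaptive optimum (Chawla et al. [7]). Exact index rules exist when correlation comes from shared components that are inspected on the way to the alternatives (Keller and Oldale [13], Zhang [21]). Here the shared components are never observed. Choi [8] gives a pairwise test for index rules in discrete search, and applies it to options that interact through payoffs and costs.

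The closest precedents come from two other literatures. In search for a hidden object, Hall [12] gave a condition for myopic optimality with dependent overlook probabilities. Assaf and Zamir [2] found a problem in which the myopic rule is optimal in continuous but not in discrete time. In Gaussian information acquisition, Liang, Mu and Syrgkanis [16] showed that myopic attention is optimal when the static solutions grow with the budget, and related this to normal demand. The idea of joining static solutions is theirs and that of classical search theory, and the first two classes in Theorem 2 resemble their conditions.

In those problems one plan optimizes a single statistic, a detection probability or a posterior variance, at every budget. No such plan need exist here. Alternatives differ in which wages they are likely to yield, and the searcher may redirect her effort according to the offer in hand. The main work lies in finding the right static problem and proving that it bounds every adaptive strategy.

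Section 2 sets up the model and Section 3 treats indivisible boxes as a benchmark. Section 4 contains the main results and Section 5 discusses their limits. The proofs are in the appendix.

## 2 The Model

There are $I$ alternatives. Offers take values in $w_1<\dots<w_K=U$, and the outside option is $y\in[0,U)$. At each time $s$ the searcher divides one unit of effort among the alternatives, in shares $a(s)$. Cumulative effort is the vector $t(s)=\int_0^s a$, so that $|t(s)|=\sum_i t_i(s)=s$. Effort on alternative $i$ costs $c_i>0$ per unit, and the discount rate is $r\ge0$.

Let $Y(s)$ be the maximum of $y$ and the offers received up to time $s$. A searcher who stops at time $\tau$ earns

$$E\Big[e^{-r\tau}Y(\tau)-\int_0^\tau e^{-rs}\,c\cdot a(s)\,ds\Big].$$

If she never stops, she pays the costs and receives nothing. Offers come from two independent sources, and she observes the source of each offer.

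**Market offers.** Offers of wage $w_k$ arrive from alternative $i$ at the Poisson rate $\Lambda_{ki}\ge0$ per unit of effort on $i$. The vector $\Lambda_k=(\Lambda_{k1},\dots,\Lambda_{kI})$ is unknown. Put

$$\psi_k(t)=-\log E\,e^{-\Lambda_k\cdot t}.$$

**Assumption A0.** *The vectors $\Lambda_1,\dots,\Lambda_K$ are independent. Each $\psi_k$ has bounded continuous first and second derivatives on $\mathbb R^I_+$.*

The second part holds for all bounded rates and for the gamma priors used below. No form of dependence across alternatives is excluded. Independence across wages is the counterpart of Doksum's [10] neutrality, a property of Dirichlet priors.

Suppose that effort $t$ has produced no market offer of wage $w_k$. The posterior of $\Lambda_k$ is then the prior reweighted by $e^{-\Lambda_k\cdot t}$. Its mean is $\nabla\psi_k(t)$ and its covariance matrix is $\Gamma_k(t)=-\nabla^2\psi_k(t)$. In particular, $\psi_k$ is nondecreasing and concave.

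**Boxes.** Alternative $i$ may also have a finite or infinite stock of boxes. While any are left, effort on $i$ opens them at rate $\nu_i$. The next box contains $w_k$ with probability $f^i(w_k\mid X)$, where $X$ lists the contents of the earlier $i$-boxes. These processes are independent across alternatives. As in [1], the learning rule $f^i$ need not be Bayesian, and it defines the law under which payoffs are evaluated.

**Assumption A1.** *For all $i$, $X$, $x$, and every $u$ at least as large as $x$ and all entries of $X$,*

$$\sum_k(w_k-u)^+f^i(w_k\mid X,x)\le\sum_k(w_k-u)^+f^i(w_k\mid X).$$

A1 holds if Adam's undiscounted reservation prices satisfy his falling property at every search cost. It covers Dirichlet learning and the convex combination rules of [5].

Write $\ell_{ik}(t_i)=\nu_if^i(w_k\mid X)$ for the current rate of boxes containing $w_k$, with $\ell_{ik}=0$ once the stock is exhausted. It is a right-continuous step function of $t_i$. The problem has *no boxes* if all $\nu_i$ are zero.

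An *offer array* lists, for each alternative, the effort levels at which it yields offers, together with their wages and sources. A *strategy* maps arrays measurably to pairs $(t(\cdot),\tau)$ without anticipation. That is, its path up to time $s$ and its decision to stop at $s$ depend only on the offers up to $t(s)$.

## 3 Benchmark: Indivisible Boxes

In Adam's problem, an $i$-box costs $c^i$ and discounts the future by $\beta^i$. His theorem says that, with independent alternatives and falling reservation prices, it is optimal to open a box with the highest updated reservation price until the best offer is at least as high.

To obtain his problem here, remove the market offers. Choose $\nu_i$ with $\nu_i/(\nu_i+r)=\beta^i$, which is possible when opening a box takes positive time, and set $c_i=(\nu_i+r)c^i$. A strategy that finishes each box it starts then has the same expected payoff as in his model.

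One might first try to make the boxes themselves dependent. Adam's Example 3 shows that this can defeat the rule. The following result shows that the example is typical.

**Proposition 1.** *Two indivisible boxes contain outcomes from a finite set $\Omega$, and both marginal distributions have full support. There is no discounting and the outside option is zero. Suppose that the updated reservation price rule is optimal for all positive costs and all valuations $v:\Omega\to\mathbb R$. Then the boxes are independent or have the same marginal distribution.*

I therefore keep the boxes independent across alternatives and place the dependence in the market offers, about which the searcher learns gradually.

## 4 Optimal Strategy with Dependent Alternatives

### 4.1 The Reservation Prices

For $u\ge Y$, the net rate of gain from searching $i$ while holding an offer $u$ is

$$Q_i(t,u)=\sum_k(w_k-u)^+\big[\partial_i\psi_k(t)+\ell_{ik}(t_i)\big]-c_i-ru.$$

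It is continuous and nonincreasing in $u$, and negative at $U$.

**Definition.** The *reservation price* $R_i$ is the smallest $u\ge Y$ with $Q_i(t,u)\le0$. Put $\rho=\max_iR_i$, and call $i$ a *leader* if $R_i=\rho$.

Apart from the harmless truncation at $Y$, this is the usual definition. It uses current expected offer rates only. The *reservation price rule* is:

**Step 1.** Compute the reservation prices from current beliefs.

**Step 2.** If $\rho=Y$, stop and accept $Y$.

**Step 3.** Otherwise give effort only to leaders, and keep repeating Steps 1 and 2.

Between offers, the set of shares allowed by Step 3 is nonempty, compact, convex and upper semicontinuous in $t$. Hence there is a path obeying Step 3 at almost every time [3, Chapter 2], and it can be selected measurably in its starting state. I call each such selection a *version* of the rule. A version selects a new path only when a box is opened, since a market offer below $\rho$ changes neither $\rho$ nor the leaders.

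### 4.2 Regret

Let $Q_i^-$ be $Q_i$ with $\ell_{ik}(t_i)$ replaced by its left limit. The two differ only if the last effort spent on $i$ opened a box. Thus $Q_i^-$ evaluates the last instant of effort on $i$ before its own result, but in the light of everything learned elsewhere since.

**Definition.** A version of the rule is *free of regret* if, almost surely, at all times $s<\tau$,

$$Q_i^-(t(s),\rho(s))\ge0\quad\text{for every }i\text{ with }t_i(s)>0.$$

With no boxes, this says that **an alternative that has been searched remains a leader until search stops**. It can then be checked along a single path, the one on which no offer arrives.

Whether regret arises depends on the matrix and vector

$$\Gamma(t,u)=\sum_k(w_k-u)^+\,\Gamma_k(t),\qquad h_i(t,u)=r+\sum_{w_k>u}\partial_i\psi_k(t).$$

The entry $\Gamma_{ij}$ is the rate at which fruitless effort on $j$ lowers $Q_i$. With no boxes, $h_i$ is the rate at which $Q_i$ rises as $u$ falls.

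### 4.3 Results

**Theorem 1.** *Assume A0 and A1, and fix a version of the reservation price rule.*

*(a) If it is free of regret, it is optimal among all strategies.*

*(b) If there are no boxes and it is not free of regret, it is not optimal.*

Part (a) says that a searcher who never wishes she could take back past effort has nothing to gain from planning ahead. This is so even though her choices determine what she learns about every alternative. The proof of (b) exhibits a better strategy. It scales down all cumulative efforts slightly at each level of the reservation price.

**Theorem 2.** *Assume A0 and A1. In each of the following cases, every version of the rule is free of regret, and hence optimal, for all costs.*

*(i) Negative dependence. The off-diagonal entries of $\Gamma_k(t)$ are nonpositive for all $k$ and $t$.*

*(ii) Weak positive dependence. For all $t$ and $u\in[y,U)$, the matrix $\Gamma$ has nonnegative entries and a positive diagonal, and*

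$$\sum_{j\ne i}\frac{\Gamma_{ij}}{\Gamma_{jj}}\,(h_j+\nu_j)\le h_i\quad\text{for all }i.$$

*(iii) Hierarchical dependence. There are no boxes, $r=0$, and the alternatives are the leaves of a forest. Each node $n$ has a concave $C^2$ function $\phi_n$ with $\phi_n(0)=0$ and $\phi_n'>0$. Put $z_i=t_i$ at leaves and $z_n=\sum_{n'\text{ child of }n}\phi_{n'}(z_{n'})$ elsewhere. For some weights $\eta_{nk}\ge0$,*

$$\psi_k(t)=\sum_{\text{roots }n}\eta_{nk}\,\phi_n(z_n).$$

Here are examples of the three cases.

**i.** For each wage there is a known number of vacancies. Each is independently located in one unknown sector, or in none, and is found there at some bounded rate. A single vacancy contributes a rate vector with at most one nonzero entry, so its off-diagonal posterior covariances are nonpositive. Covariances add over vacancies. Costs, location probabilities and boxes may differ freely across sectors. Case (i) also includes independent rates. With no market offers it gives Adam's theorem under A1.

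**ii.** There are no boxes and $\Lambda_{ki}=Z_{0k}+Z_{ik}$. The $Z$'s are independent gamma variables with unit scale and positive shapes $\alpha_{0k},\alpha_{ik}$, as in [17]. Suppose that $\alpha_{0k}\le\varepsilon\alpha_{jk}$ and $\alpha_{jk}\le\lambda\alpha_{ik}$ for all alternatives $i,j$ and all $k$. Here

$$\psi_k=\alpha_{0k}\log(1+|t|)+\sum_i\alpha_{ik}\log(1+t_i).$$

This gives $\Gamma_{ij}/\Gamma_{jj}\le\varepsilon(1+t_j)/(1+|t|)$, and so $\Gamma_{ij}h_j/\Gamma_{jj}\le\varepsilon\lambda h_i$ for $j\neq i$. Case (ii) applies if $(I-1)\varepsilon\lambda\le1$.

**iii.** An industry has an unknown rate for each wage. Its sectors' rates are drawn around it, their firms' rates around those, and so on. Formally, the rate at node $n$ is gamma with scale $b_n$ and shape $\alpha_n$ times the rate of its parent. At a root, $\eta_{nk}$ replaces the parent's rate. This hierarchical gamma prior (see [6]) gives $\phi_n(z)=\alpha_n\log(1+b_nz)$. Alternatives in one tree share the same expected wage profile, but their costs may differ and their dependence may be arbitrarily strong.

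The next result describes all the priors that work at every cost vector.

**Theorem 3.** *Assume A0, no boxes and $r=0$, and let the prior covariance matrix of $\Lambda_K$ be nonsingular. The following are equivalent.*

*(a) For every positive cost vector, some version of the rule is optimal.*

*(b) For every $u\in[y,U)$ and every $t\ne0$, with $J=\{i:t_i>0\}$,*

$$\Gamma_{JJ}(t,u)^{-1}h_J(t,u)\ge0.$$

The vector in (b) is an inverse covariance matrix times a vector of means. It gives the mix of effort that keeps the alternatives in $J$ tied. As in portfolio choice, this mix may call for a short position. A searcher cannot take one, because effort cannot be recovered.

### 4.4 An Equivalent Static Problem

Along any offer array, define

$$\Psi_k(t)=\psi_k(t)+\sum_i\int_0^{t_i}\ell_{ik}(z)\,dz,\qquad H(t,u)=r|t|+\sum_{w_k>u}\Psi_k(t),$$

$$\Pi(t,u)=\sum_k(w_k-u)^+\Psi_k(t)-c\cdot t-ru|t|.$$

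One can read $\Pi$ as the profit of a firm that turns inputs $t$ into outputs $\Psi_k$ and sells them at prices $(w_k-u)^+$. Its right and left derivatives in $t_i$ are $Q_i$ and $Q_i^-$.

Let $P_u$ be the law of the array when the arrival rates of all offers above $u$ are set to zero and the other rates are left unchanged. Write $E_u$ for its expectation. The symbols $\ell_{ik}$ still denote the rates assigned by the learning rule. By A1, under $P_u$ the function $\Pi(\cdot,v)$ is concave for every $v\ge u$. Put

$$N(u)=\inf\{H(t,u): t\text{ maximizes }\Pi(\cdot,u)\text{ on }\mathbb R^I_+\},$$

with $N(u)=\infty$ if there is no maximizer.

**Theorem 4.** *Under A0 and A1, no strategy earns more than*

$$\bar V=U-\int_y^UE_u\big[e^{-N(u)}\big]\,du.$$

*A version of the rule that is free of regret earns exactly $\bar V$.*

With no boxes, $N(u)$ is not random, and computing it takes one concave maximization.

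The intuition is as follows. When the highest reservation price reaches $u$, no further effort is profitable in the static problem. Freedom from regret says that no past effort is unprofitable either. The rule therefore passes through the static optimum for every $u$ it reaches.

Any other strategy sinks effort that can only lower the maximal static profit. By Hotelling's lemma, the derivative of maximal profit in $u$ is $-H$, and $e^{-H}$ measures the discounted probability of finding nothing above $u$. An integration by parts then turns lost static profit into lost search payoff. Whittle [20] uses a similar integration by parts for independent bandits.

**Corollary 1.** *Assume A0 and no boxes. Compare the optimal payoff with the optimal payoff for independent rates with the same marginals. It is weakly lower if each $\Lambda_k$ is associated, that is, if increasing functions of $\Lambda_k$ are nonnegatively correlated. It is weakly higher in case (i) of Theorem 2.*

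In this model, the chance to learn across positively dependent alternatives never outweighs the loss of diversification.

## 5 Limitations and Extensions

Regret does occur, as the following example shows.

**Example 1.** There are no boxes, a single wage equal to $1$, and $y=r=0$. A red alternative has rate $Z$ and cost $0.1$. A green one has rate $Z+1$ and cost $0.3$. The variable $Z$ is exponential with mean one. After fruitless search of total length $s$,

$$R_{red}=\big(1-0.1(1+s)\big)^+,\qquad R_{green}=1-0.3\,\frac{1+s}{2+s}.$$

The rule searches red until $s=1$ and then abandons it for good. Switching at time $s_0$ earns

$$1-0.1\log(1+s_0)-0.3\int_0^\infty\frac{e^{-z}}{1+s_0+z}\,dz.$$

This is about $0.822$ for $s_0=1$ and about $0.825$ for $s_0=1/2$. Red is an inferior input: a searcher who expects a long search wants less of it.

When regret occurs, Theorem 4 bounds the loss from using the rule, but it does not identify the optimal strategy. Necessity is proved only for problems with no boxes. Finally, the proofs use the independence of market rates across wages. They do not cover a poor market offer that is news about better wages.

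## 6 Conclusions

Reservation prices can remain exactly optimal when search at one alternative changes beliefs about all the others. With divisible effort and market rates that are independent across wages, it suffices that the searcher never regrets effort already spent. In the absence of boxes this is also necessary. The dynamic problem then reduces to static profit maximization. What remains open is the optimal strategy when some alternative is an inferior input.

## 7 Appendix

Vector inequalities hold coordinate by coordinate. Put $\gamma=\min_ic_i/U$. The true law of the array is $P_U$.

**Lemma 1.** *Let $y\le u<v\le U$. Arrays $\omega\sim P_u$ and $\omega'\sim P_v$ can be coupled as follows. Let $\sigma_i$ be the effort level at which alternative $i$ first yields an offer above $u$ in $\omega'$. The arrays agree on $i$ before $\sigma_i$, and, with $H$ computed along $\omega$,*

$$\Pr(\sigma>t\mid\omega)=e^{-[H(t,u)-H(t,v)]}.$$

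**Proof.** Add to $\omega$ the market offers with wages in $(u,v]$. By A0 they are independent of $\omega$, and the probability that none arrives up to $t$ is $\exp(-\sum_{u<w_k\le v}\psi_k(t))$.

For each $i$, run an independent clock with rate $\sum_{u<w_k\le v}\ell_{ik}$ along $\omega$. When it rings, give $\omega'$ a box with one of these wages, chosen in proportion to $\ell_{ik}$. From then on, generate the $i$-boxes of $\omega'$ afresh with the rates of $P_v$. The resulting array has law $P_v$. Multiplying the survival probabilities gives the formula. ■

Take $v=U$, so that $H(t,v)=r|t|$. Since strategies do not anticipate, every stopping time $\zeta$ with values in $[0,\tau]\cup\{\infty\}$ satisfies

$$E\big[e^{-r\zeta};\,\zeta<\infty,\ Y(\zeta)\le u\big]=E_u\big[e^{-H(t(\zeta),u)};\,\zeta<\infty\big].\tag{1}$$

**Proof of the bound in Theorem 4.** First consider a strategy with $\tau\le B$ for a constant $B$. Let $y=u_0<\dots<u_m=U$ consist of $y$ and the wages above it. On $[u_j,u_{j+1})$, neither $P_u$ nor $H(\cdot,u)$ depends on $u$. Call them $P_j$ and $H_j$, and put $P_m=P_U$ and $H_m(t)=r|t|$. Define

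$$M(t,u)=\max\{\Pi(t',u):t\le t'\le B\mathbf 1\}.$$

This function is convex in $u$ and nonincreasing in $t$. It is also Lipschitz in $t$, uniformly over arrays and $u$. Indeed $\Pi$ is uniformly Lipschitz, and if $T$ is feasible for $t$, then the coordinatewise maximum of $T$ and $\tilde t$ is feasible for $\tilde t$.

For $u<U$ put $S(t,u)=\exp(\partial_u^+M(t,u))$, and put $S(t,U)=e^{-r|t|}$. Then $S$ takes values in $(0,1]$ and is nondecreasing in $u$ on $[y,U)$.

If $T$ attains $M(t,u)$, then $\Pi(T,\cdot)$ lies below $M(t,\cdot)$ and touches it at $u$. Comparing one-sided slopes gives

$$S(t,u)\ge e^{-H(T,u)},\qquad\text{and}\qquad S(t,u-)\le e^{-H_j(T)}\ \text{ if }u=u_{j+1}.\tag{2}$$

Since $T\ge t$, the second inequality also gives

$$S(t,u)\le e^{-H(t,u)}\quad\text{for all }u.\tag{3}$$

*Step 1: one wage interval.* Fix an array drawn from $P_j$, run the strategy on it, and put

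$$\varphi_j(s)=\int_{u_j}^{u_{j+1}}S(t(s),u)\,du.$$

For $s<s'\le\tau$, let $D(u)=M(t(s),u)-M(t(s'),u)\ge0$. Use $e^\alpha-e^\beta\le e^\alpha(\alpha-\beta)$, integrate by parts, and drop the term $-\int D\,dS\le0$. This gives

$$\begin{aligned}\varphi_j(s)-\varphi_j(s')&\le\int_{u_j}^{u_{j+1}}S(t(s),u)D'(u)\,du\\&\le S(t(s),u_{j+1}-)D(u_{j+1})-S(t(s),u_j)D(u_j).\end{aligned}\tag{4}$$

The right side is at most a constant times $s'-s$, so $\varphi_j$ plus a linear function is nondecreasing. Hence $\varphi_j$ is differentiable almost everywhere and $\varphi_j(0)-\varphi_j(\tau)\le-\int_0^\tau\varphi_j'$.

Take $a(s)$ to be the left derivative of $t$, or zero where that does not exist. For $v\ge u_j$, put

$$L(s,v)=\lim_{\epsilon\downarrow0}\frac{M(t(s),v)-M(t(s)+\epsilon a(s),v)}{\epsilon}\ge0.$$

The limit exists because $M(\cdot,v)$ is concave. As $M$ is Lipschitz, $L$ equals $-\frac d{ds}M(t(s),v)$ for almost every $s$. Dividing (4) by $s'-s$ and letting $s'\downarrow s$ therefore yields

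$$\varphi_j(0)-\varphi_j(\tau)\le\int_0^\tau\big[S(t(s),u_{j+1}-)L(s,u_{j+1})-S(t(s),u_j)L(s,u_j)\big]ds.\tag{5}$$

*Step 2: $L$ is determined near any maximizer.* Let $T$ attain $M(t(s),v)$. By concavity,

$$-L(s,v)=\sup\frac{\Pi(T+z,v)-\Pi(T,v)}{\epsilon},$$

where the supremum is over $\epsilon>0$ and $z$ with $t(s)+\epsilon a(s)\le T+z\le B\mathbf 1$. Multiplying $(\epsilon,z)$ by a number in $(0,1)$ preserves feasibility and does not lower the ratio. So $L(s,v)$ depends on $\Pi(\cdot,v)$ only through an arbitrarily small neighborhood of $T$.

*Step 3: joining adjacent intervals.* For $v=u_{j+1}$ and each $s$, I claim that

$$E_j\big[S(t(s),v-)L(s,v);\,s<\tau\big]\le E_{j+1}\big[S(t(s),v)L(s,v);\,s<\tau\big].\tag{6}$$

Couple $\omega\sim P_j$ and $\omega'\sim P_{j+1}$ by Lemma 1. When $s<\tau(\omega)$, let $T$ be a measurably chosen maximizer for $M(t(s),v)$ along $\omega$. Suppose that $\sigma>T$.

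Since $T\ge t(s)$, the strategy behaves identically on the two arrays up to time $s$. The two functions $\Pi(\cdot,v)$ are concave and agree near $T$. So $T$ is also a maximizer along $\omega'$, and by Step 2 the two values of $L$ agree. By (2), the value of $S(t(s),v)$ along $\omega'$ is at least $e^{-H_{j+1}(T)}$.

The right side of (6) is therefore at least

$$E_j\big[\Pr(\sigma>T\mid\omega)\,e^{-H_{j+1}(T)}L(s,v);\,s<\tau\big]=E_j\big[e^{-H_j(T)}L(s,v);\,s<\tau\big].$$

The second inequality in (2) completes the proof of (6).

*Step 4: summing.* Take $E_j$ in (5), sum over $j$, and telescope using (6). The term at $u_0$ is nonpositive and can be dropped. At $U$ we have $M(t,U)=-c\cdot t-rU|t|$, so $L(s,U)=c\cdot a+rU$ for almost every $s$. Thus

$$\sum_jE_j[\varphi_j(0)-\varphi_j(\tau)]\le E\int_0^\tau e^{-rs}(c\cdot a+rU)\,ds.$$

By (3) and (1),

$$\sum_jE_j\varphi_j(\tau)\le E\big[e^{-r\tau}(U-Y(\tau))\big].$$

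The two right sides add up to $U$ minus the payoff. Hence

$$\text{payoff}\le U-\int_y^UE_u[S(0,u)]\,du.\tag{7}$$

Now take any strategy with payoff above $-\infty$. Stopping it at time $B$ loses at most $Ue^{-rB}\Pr(\tau>B)$, which tends to zero. Every maximizer of $\Pi(\cdot,u)$ on $\mathbb R_+^I$ is feasible for large $B$, so (2) gives $\liminf_{B\to\infty}S(0,u)\ge e^{-N(u)}$. Fatou's lemma proves the bound. ■

**Lemma 2.** *Under any version of the rule, $\rho$ is nonincreasing on $[0,\tau)$ and $E\tau<\infty$. Between offers, $\rho$ and $q_i(s)=Q_i(t(s),\rho(s))$ are Lipschitz. For almost every $s<\tau$,*

$$q_i'=-(\Gamma a)_i-\Big(h_i+\sum_{w_k>\rho}\ell_{ik}\Big)\rho',\qquad\text{and}\qquad q_i=q_i'=0\ \text{ if }a_i>0.\tag{8}$$

*Here $\Gamma$ and $h$ are evaluated at $(t(s),\rho(s))$.*

**Proof.** Wherever $Q_i(t,u)\ge0$, the expected rate of offers above $u$ from $i$ is at least $\gamma$. So $Q_i$ has slope at most $-\gamma$ in $u$ there. Between offers $Q_i$ is Lipschitz in $t$, and it follows that $R_i$, $\rho$ and $q_i$ are Lipschitz.

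The chain rule gives the first part of (8). The kinks of $Q_i$ at the wages do not matter, because $\rho'=0$ almost everywhere on the set where $\rho$ equals a wage. Always $q_i\le0$, with equality for leaders. A leader is thus at a maximum of $q_i$, which gives the second part.

Multiply (8) by $a_i$ and sum. Since $a\cdot\Gamma a\ge0$, and the resulting coefficient of $-\rho'$ is at least $\gamma$, we get $\rho'\le0$.

An offer $x$ at time $s$ does not raise any $Q_i(t,u)$ with $u\ge\max\{x,\rho(s-)\}$, by A1. If $x<\rho(s-)$, then $\rho$ does not rise. Otherwise $\rho=Y=x$ and search stops. Offers of the second kind arrive at rate at least $\gamma$, so $E\tau<\infty$. ■

The next lemma adapts the accounting argument of Kleinberg, Waggoner and Weyl [14].

**Lemma 3.** *Consider a strategy with $E\tau<\infty$. Let $\rho$ be any adapted right-continuous process that is nonincreasing on $[0,\tau)$, with $Y\le\rho\le U$ and $\rho(\tau)=Y(\tau)$. Let $s_u$ be the first time $s\le\tau$ with $\rho(s)\le u$, or $\infty$ if there is none. The payoff of the strategy is*

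$$U-\int_y^UE_u\big[e^{-H(t(s_u),u)};\,s_u<\infty\big]du+E\int_0^\tau e^{-rs}\,a\cdot Q(t(s),\rho(s))\,ds.$$

**Proof.** Let $\kappa=\inf_{s\le\tau}\rho(s)$. Only an offer arriving at $\tau$ can exceed $\rho(s-)$. Hence $e^{-r\tau}(Y(\tau)-\kappa)$ is the sum of $e^{-rs}(x-\rho(s-))^+$ over all offers $x$ and their arrival times $s$.

An offer $w_k>Y$ arrives from $i$ with intensity $a_i(\partial_i\psi_k+\ell_{ik})$. So this sum has expectation $E\int_0^\tau e^{-rs}(a\cdot Q+c\cdot a+r\rho)\,ds$, and the payoff equals

$$E\Big[e^{-r\tau}\kappa+\int_0^\tau re^{-rs}\rho\,ds\Big]+E\int_0^\tau e^{-rs}a\cdot Q\,ds.$$

Write $U-\rho=\int_y^U\mathbf 1\{\rho\le u\}\,du$, and likewise for $\kappa$. The expression in brackets becomes $U-\int_y^Ue^{-rs_u}\mathbf 1\{s_u<\infty\}\,du$. Since $Y(s_u)\le u$, formula (1) finishes the proof. ■

**Proof of Theorem 1(a) and of the rest of Theorem 4.** Apply Lemma 3 to the rule. Its last term vanishes by (8).

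Fix $u$, draw the array from $P_u$, and suppose that $s_u<\infty$. By Lemma 1, the true run coincides with this one up to $s_u$ with positive conditional probability. So freedom from regret holds before $s_u$, $P_u$-almost surely.

Let $T=t(s_u)$. Since $\rho(s_u)\le u$, we have $Q_i(T,u)\le0$ for all $i$. If $T_i>0$, then for $s$ just below $s_u$,

$$Q_i^-(t(s),u)\ge Q_i^-(t(s),\rho(s))\ge0.$$

Letting $s\uparrow s_u$ gives $Q_i^-(T,u)\ge0$.

The function $\Pi(\cdot,u)$ is a smooth concave function plus a sum of concave functions of one coordinate each. These one-sided conditions therefore make $T$ a global maximizer. Hence $N(u)\le H(T,u)$, and the payoff is at least $\bar V$. By the bound already proved, it equals $\bar V$ and the rule is optimal. ■

**Proof of Theorem 1(b).** With no boxes, the version follows a deterministic plan $(t(s),\rho(s))$ until $Y\ge\rho$. The plan ends at the time $\bar s\le\infty$ at which $\rho$ reaches $y$.

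Put $g(s)=-t(s)\cdot q(s)\ge0$. This function is locally Lipschitz with $g(0)=0$, and regret means that it is positive somewhere. By (8) and $a\cdot q=0$,

$$g'=t\cdot\Gamma a+\rho'\,t\cdot h.$$

For $\theta\in[\tfrac12,1]$, consider the following strategy. At time $\theta s$ it has spent effort $\theta t(s)$, and it stops as soon as $Y\ge\rho(s)$. The discounted probability that it is still running at that time is $e^{-F_\theta(s)}$, where

$$F_\theta(s)=\theta rs+\sum_{w_k\ge\rho(s)}\psi_k(\theta t(s)).$$

Along the original plan, offers above $\rho$ arrive at rate at least $\gamma$. So $F_1$ is strictly increasing. By concavity $\psi_k(\theta t)\ge\theta\psi_k(t)$, so the sum in $F_\theta(s)$ is at least $\gamma s/2$. In the same way $H(\theta t(s_u),u)\ge\gamma s_u/2$, where $s_u$ now refers to the plan.

Lemma 3 gives the payoff of the scaled strategy:

$$W(\theta)=U-\int_y^Ue^{-H(\theta t(s_u),u)}\mathbf 1\{s_u<\infty\}\,du+\int_0^{\bar s}e^{-F_\theta(s)}\,\theta\,a\cdot Q(\theta t(s),\rho(s))\,ds.$$

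The exponential bounds above and A0 justify differentiating under both integrals. At $\theta=1$, substitute $u=\rho(s)$ in the first and use $a\cdot q=0$ in the second. The left derivative is

$$W'(1)=\int_0^{\bar s}e^{-F_1}\big(-\rho'\,t\cdot h-a\cdot\Gamma t\big)\,ds=-\int_0^{\bar s}e^{-F_1}g'\,ds\le-\int_0^{\bar s}g\;d\big(-e^{-F_1}\big).$$

The last step is an integration by parts. The final integral is positive, since $g$ is positive on an interval and $F_1$ is strictly increasing. So $W(\theta)>W(1)$ for $\theta$ slightly below one. ■

**Proof of Theorem 2.** It suffices to show that, for almost every $s<\tau$,

$$(\Gamma a)_i\le|\rho'|\,h_i\quad\text{whenever }a_i=0.\tag{9}$$

To see this, fix $s<\tau$ with $t_i(s)>0$, and let $s_0$ be the first time at which $t_i$ reaches $t_i(s)$. Alternative $i$ is a leader at times arbitrarily shortly before $s_0$. Hence $Q_i^-(t(s_0),\rho(s_0-))=0$.

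On $[s_0,s]$ the box term in $Q_i^-$ does not change. At offers, $Q_i^-(t,\rho)$ can only jump upward, since $\rho$ can only jump downward. Between offers its derivative is at least $-(\Gamma a)_i+|\rho'|h_i$, which is nonnegative by (9). So $Q_i^-(t(s),\rho(s))\ge0$.

It remains to check (9) in each case.

*(i)* If $a_i=0$, then $(\Gamma a)_i=\sum_{j\ne i}\Gamma_{ij}a_j\le0$.

*(ii)* If $a_j>0$, then (8) gives $\Gamma_{jj}a_j\le(\Gamma a)_j\le|\rho'|(h_j+\nu_j)$. Substituting this bound in $\sum_{j\ne i}\Gamma_{ij}a_j$ gives (9).

*(iii)* With no boxes, (9) says that $q_i'\ge0$. Let $n_0$ be the root above $i$. Then $q_i=G\,p_i-c_i$, where

$$G=\sum_k\eta_{n_0k}(w_k-\rho)^+,\qquad p_i=\prod_{n\text{ on the path from }n_0\text{ to }i}\phi_n'(z_n).$$

The function $G$ is nondecreasing in time. If no leaf of this tree receives effort, then $p_i'=0$ and so $q_i'\ge0$.

Otherwise, take the lowest ancestor of $i$ that has below it a leaf $j$ with $a_j>0$. The factors of $p_i$ strictly below this ancestor have derivative zero. Its remaining factors also occur in $p_j$, and the other factors of $p_j$ are nonincreasing. Hence $(\log p_i)'\ge(\log p_j)'$. By (8), $Gp_j=c_j>0$ and $(Gp_j)'=0$. It follows that $q_i'=(Gp_i)'\ge0$. ■

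**Proof of Theorem 3.** Reweighting does not change the support of $\Lambda_K$, so $\Gamma(t,u)$ is positive definite for all $u<U$. Hence $\Pi(\cdot,u)$ has at most one maximizer $T(u)$, and if it has one, its superlevel sets are bounded.

By strong concavity on a ball around $T(u)$, the set of $u$ for which $T(u)$ exists is relatively open in $[y,U)$, and $T$ is locally Lipschitz on it. Suppose that $T$ is differentiable at a point $u$ that is not a wage, and let $J$ be the support of $T(u)$. Differentiating the first-order conditions gives

$$T_J'=-\Gamma_{JJ}^{-1}h_J,\qquad T_i'=0\ \text{ for }i\notin J.\tag{10}$$

*(b) implies (a).* If $\rho(0)=y$, the rule stops at once and is free of regret. Otherwise $T(u)=0$ exactly when $u\ge\rho(0)$. Let $(u^*,U)$ be the largest interval of this form, with $u^*\ge y$, on which $T$ exists. By (10), $T$ grows as $u$ falls, and $|T|$ grows strictly below $\rho(0)$.

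If $T$ stays bounded as $u\downarrow u^*$, its limit is a maximizer at $u^*$, and openness forces $u^*=y$. So either the curve reaches the level $y$ or $|T|\to\infty$. Parametrize it by $s=|T(u)|$. The first-order conditions say that $\rho=u$ along the curve and that every searched alternative is a leader. The curve thus defines a version free of regret, which is optimal by Theorem 1(a).

*(a) implies (b).* Fix $\bar t\ne0$ with support $J$, and fix $\bar u\in(y,U)$ that is not a wage. For $i\in J$ set

$$c_i=\sum_k(w_k-\bar u)^+\partial_i\psi_k(\bar t)>0.$$

For $i\notin J$ take $c_i$ strictly larger than this expression. Then $T(\bar u)=\bar t$. By the implicit function theorem, $T$ is differentiable near $\bar u$.

An optimal version is free of regret by Theorem 1(b), so its plan satisfies $t(s)=T(\rho(s))$. Also $\rho(0)>\bar u$, because $T(\bar u)\ne0$. Take $u'$ slightly below $\bar u$. While $\rho(s)\ge u'$,

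$$\Pi(t(s),u')\ge\Pi(t(s),\rho(s))\ge0,$$

which confines $t(s)$ to a bounded set. Since $|t(s)|=s$, the continuous function $\rho$ must fall below $u'$ in finite time. Efforts cannot decrease, so $T'(\bar u)\le0$, and (10) gives (b) at $(\bar t,\bar u)$. Right-continuity in $u$ extends it to the remaining levels. ■

**Proof of Corollary 1.** Consider two priors with $\psi_k\le\tilde\psi_k$ for all $k$, and suppose that the rule is free of regret under the second. For any $B$, the difference $D(u)=\tilde M(0,u)-M(0,u)$ is nonnegative and vanishes at $U$. As in (4),

$$\int_y^U\big(\tilde S(0,u)-S(0,u)\big)du\le\int_y^U\tilde S(0,u)D'(u)\,du\le0.$$

Insert this in (7) and let $B\to\infty$. Every payoff under the first prior is then at most the bound $\bar V$ of the second, and that bound is attained.

Independent rates give the functions $\sum_i\psi_k(t_ie_i)$, where $e_i$ is the $i$th unit vector, and they fall under Theorem 2(i). Association gives $Ee^{-\Lambda_k\cdot t}\ge\prod_iEe^{-\Lambda_{ki}t_i}$, that is, $\psi_k(t)\le\sum_i\psi_k(t_ie_i)$. In case (i) the mixed partial derivatives of $\psi_k$ are nonnegative, so the reverse inequality holds. Both claims follow. ■

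**Proof of Proposition 1.** Let $P$ be the joint law, with marginals $P_1$ and $P_2$. For a nonempty proper subset $A\subset\Omega$, take $v=\mathbf 1_A$, $p_i=P_i(A)$ and costs $c^i=\delta p_i$. For $x\notin A$, put $\lambda_x=\Pr(x_2\in A\mid x_1=x)/p_2$. The best payoff from opening box 1 first is

$$V_1(\delta)=p_1(1-\delta)+p_2\sum_{x\notin A}P_1(x)(\lambda_x-\delta)^+.$$

Define $V_2$ symmetrically.

For $\delta>1$ the rule stops at once, so $V_1(\delta)\le0$. Letting $\delta\downarrow1$ gives $\lambda_x\le1$, and the same holds with the boxes exchanged. Taking $A$ to be a singleton shows that the matrix

$$C(x,x')=P(x,x')-P_1(x)P_2(x')$$

is nonpositive off the diagonal. Its rows and columns sum to zero. So row $x$ and column $x$ vanish unless $x$ lies in $\Omega^+=\{x:C(x,x)>0\}$. Suppose that the boxes are dependent. Then $\Omega^+$ has at least two elements.

For $\delta<1$ both reservation prices equal $1-\delta$. An arbitrarily small cost reduction makes either box the unique leader, so $V_1(\delta)=V_2(\delta)$ by continuity. (The same step appears in [8].) Let $A_1=\{x\notin A:\lambda_x<1\}$, and define $A_2$ symmetrically. For $\delta$ near one,

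$$V_1(\delta)=(1-\delta)\big[p_1+p_2-p_1p_2-p_2P_1(A_1)\big].$$

Therefore

$$p_2P_1(A_1)=p_1P_2(A_2).\tag{11}$$

For $x\in\Omega^+$, take $A=\Omega\setminus\{x\}$. Then $A_1=A_2=\{x\}$, and (11) gives $P_1(x)=P_2(x)$.

For $x'\notin\Omega^+$, take $A=\Omega\setminus\{x,x'\}$ with $x\in\Omega^+$. Again $A_1=A_2=\{x\}$, so (11) gives $p_1=p_2$ and hence $P_1(x')=P_2(x')$. The marginals coincide. ■
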